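# Limits of Monotone Weakly $k$-Submodular Maximization with the Individual Size Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak $k$-submodularity models the assignment of $k$ kinds of items when diminishing returns hold only up to a factor $\gamma$. For monotone functions with a separate budget for each kind, Matsuoka and Ohsaka (2021) stated that residual random greedy has approximation ratio $(1+1/\gamma)^{-2}$. We study how far this ratio can be improved in the value oracle model as $\gamma\to0$. For every fixed $k\ge2$, we prove that the optimal ratio is $(\kappa_k+o(1))\gamma^2$ for an explicit constant $\kappa_k$, where $\kappa_2\approx1.855$ and $\kappa_k\to\pi^2/6$. If $k$ may grow with the input, then subexponentially many queries cannot give more than $(2\ln2+o(1))\gamma^2$, which is less than the ratio attainable with a matroid constraint. For growing $k$ and all small $\gamma$, we also give a counterexample to the stated guarantee. Finally, we prove that residual random greedy always achieves $\gamma^2/10$.

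**Keywords:** weakly $k$-submodular functions, Query lower bound, Individual size constraint

## 1. Introduction

The *submodularity ratio* $\gamma$ of Das and Kempe (2011) compares the gain from adding a set with the sum of the gains from adding its elements separately. For monotone set functions with a size constraint, its effect is understood exactly. The greedy algorithm achieves $1-\mathrm e^{-\gamma}$, and polynomially many queries cannot do better (Harshaw et al., 2019).

In sensor placement with several kinds of sensors, each chosen element also receives one of $k$ labels, and each label may have its own budget (Ohsaka and Yoshida, 2015). Matsuoka and Ohsaka (2021) introduced *weakly $k$-submodular* functions for such problems. They stated the ratio $(1+1/\gamma)^{-2}$ for residual random greedy with a matroid constraint (their Theorem 5) and with individual budgets (their Theorem 6). For small $\gamma$, this ratio is about $\gamma^2$, while the hardness inherited from set functions is about $\gamma$.

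In this paper, we close this gap for individual budgets and every fixed $k\ge2$, including the leading constant. Our hard instance has $k-1$ plentiful labels and one scarce label, and a large value needs correct assignments of both sorts. An algorithm can guess many plentiful labels correctly, but in doing so it occupies the hidden elements that need the scarce label. The constant $\kappa_k$ is the best balance between these effects.

### 1.1. Problem Settings

Let $V$ be a set of $n$ elements. A *labeling* $x\in(k+1)^V$ gives each $e\in V$ a label $x(e)\in[k]$ or leaves it unassigned, in which case $x(e)=0$. Its *support* is the set of assigned elements.

**Individual Size Constraint** Given nonnegative integers $B_1,\dots,B_k$ with $\sum_iB_i\le n$, a labeling is feasible if it uses each label $i$ at most $B_i$ times.

**Matroid Constraint** A labeling is feasible if its support is independent in a given matroid. We use this constraint only for comparison.

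**Problem 1** *Given a monotone $\gamma$-weakly $k$-submodular function $f\colon(k+1)^V\to\mathbb R_{\ge0}$ (Definition 1), maximize $f$ with the individual size constraint.*

Algorithms may be randomized and may query $f$ at any labeling, feasible or not. Ratios are in expectation, and $\mathrm{OPT}$ denotes the optimal value.

### 1.2. Contribution

For $k\ge2$, let $m=k-1$ and $\lambda=k/m$. Define $q$, $\tau_k$, and $\kappa_k$ by
$$q(\tau)=\frac1k+\frac mk\mathrm e^{-\lambda\tau},\qquad\int_0^{\tau_k}q(\tau)\,d\tau=1,\qquad\kappa_k=\int_0^{\tau_k}\ln\frac1{1-q(\tau)}\,d\tau .$$
For example, $\kappa_2\approx1.855$ and $\kappa_3\approx1.763$. In approximation ratios, $o(1)$ refers to $\gamma\to0$.

- (Section 4) For fixed $k\ge2$, $\gamma\le1/2$, and $\varepsilon>0$, no algorithm with $2^{o(n)}$ queries achieves $\kappa_k\gamma^2/(1-\gamma)^2+\varepsilon$. For $k=n$ and unit budgets, the bound drops to $(2\ln2+o(1))\gamma^2$.
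- (Section 5) For fixed $k\ge2$, a new polynomial-time algorithm achieves $(\kappa_k-o(1))\gamma^2$. Hence $\kappa_k$ is the optimal constant.
- (Section 6) For $k=n$, residual random greedy can be as bad as $(\pi^2/12+o(1))\gamma^2$. Since $\pi^2/12<1$, Theorem 6 of Matsuoka and Ohsaka (2021) is false for all sufficiently small $\gamma$. We prove a replacement of order $\gamma^2$ for arbitrary $k$.

With a matroid constraint, residual random greedy achieves $(\pi^2/6-o(1))\gamma^2$. Since $2\ln2<\pi^2/6$, individual budgets are strictly harder than a matroid when $k$ is unrestricted and $\gamma$ is small.

### 1.3. On Applications

For $k=2$, our hard instance describes placement with one common and one scarce kind of sensor. It shows that a second kind already lowers the worst-case ratio from order $\gamma$ to order $\gamma^2$. A better guarantee for a particular application must therefore use more than the submodularity ratio.

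## 2. Related Works

Table 1 compares our bounds with the best earlier ones that we know.

Table 1: Ratios for Problem 1 as $\gamma\to0$.

| | guarantee | upper bound for all efficient algorithms |
|---|---|---|
| earlier work | $(1+1/\gamma)^{-2}$ (stated; see Theorem 4) | $1-\mathrm e^{-\gamma}$ (Harshaw et al., 2019) |
| fixed $k\ge2$ | $(\kappa_k-o(1))\gamma^2$ (Theorem 3) | $(\kappa_k+o(1))\gamma^2$ (Theorem 1) |
| arbitrary $k$ | $(\frac12-o(1))\gamma^2$ (Theorem 5) | $(2\ln2+o(1))\gamma^2$ (Theorem 2) |

For set functions with a matroid constraint, the ratio $(1+1/\gamma)^{-2}$ is due to Chen et al. (2018). Thiery and Ward (2022) improved it under an additional assumption. Fu et al. (2026) obtained a ratio of order $\gamma^2\ln(1/\gamma)$ in general, and Theorem 1 excludes such a logarithmic gain for Problem 1. Feldman and Ward (2026) showed that the standard greedy algorithm has no constant ratio over matroids when $\gamma<1$.

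For unconstrained monotone $k$-submodular maximization, the optimal ratio is $k/(2k-1)$ (Iwata et al., 2016; Chen, 2026).

We use several known ideas. Hiding a random optimum behind a function that is flat on typical queries follows Vondrák (2013) and Iwata et al. (2016). A minimum of two counts appears in the streaming lower bound of Elenberg et al. (2017). Our algorithm builds on continuous greedy (Călinescu et al., 2011), the multilinear extension for labelings (Zhou et al., 2025), and online gradient ascent (Zinkevich, 2003). Section 6.2 tracks the subsampled value of a set along a Poisson process, a kind of potential also used by Fu et al. (2026).

## 3. Preliminaries

We identify a labeling with the set of its pairs $(e,x(e))$ with $x(e)\neq0$. For support-disjoint $x$ and $y$, their union is $x\sqcup y$. For any function $f$, we write
$$f(y\mid x)=f(x\sqcup y)-f(x),\qquad f^\Sigma(y\mid x)=\sum_{p\in y}f(p\mid x).$$
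This notation always presumes disjoint supports. The function $f$ is *monotone* if every $f(p\mid x)$ is nonnegative. We write $u_+=\max\{u,0\}$.

**Definition 1 (Matsuoka and Ohsaka (2021))** *For $\gamma\in(0,1]$, a nonnegative monotone $f$ is $\gamma$-weakly $k$-submodular if $f^\Sigma(y\mid x)\ge\gamma f(y\mid x)$ for all support-disjoint $x,y$.*

**Auxiliary Functions** For $v<1$, let
$$g(v)=1-(1-v)^\gamma,\qquad L(v)=\ln\frac1{1-v},\qquad\phi(v)=\frac{L(v)}v,$$
with $\phi(0)=1$. Both $g$ and $L$ are increasing and convex, and $\phi$ is increasing on $[0,1)$. We have $|g(v)|\le|v|$ and $g(v)\le\gamma L(v)$. For $u\le v<1$,
$$g(v)-g(u)=(1-u)^\gamma g\Big(\frac{v-u}{1-u}\Big),\quad\text{and hence}\quad\gamma\,(g(v)-g(u))\le g'(u)(v-u).\tag{1}$$

Let $x[\rho]$ be obtained by keeping each pair of $x$ independently with probability $\rho$. The next lemma is a continuous form of the sampling lemma of Chen et al. (2018).

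**Lemma 1** *If $f$ is $\gamma$-weakly $k$-submodular, then $\mathbb Ef(x[\rho])\ge g(\rho)f(x)$ for $0\le\rho<1$.*

**Proof** Let $u(\rho)=\mathbb Ef(x[\rho])$. Then $(1-\rho)u'(\rho)=\mathbb Ef^\Sigma(x\setminus x[\rho]\mid x[\rho])\ge\gamma(f(x)-u(\rho))$. Thus $(f(x)-u(\rho))(1-\rho)^{-\gamma}$ is nonincreasing, and its initial value is at most $f(x)$. ■

**Lemma 2** *For $k\ge3$, we have $\tau_k\le\ln(2k)$. Moreover, $\kappa_k\to\pi^2/6$ as $k\to\infty$.*

**Proof** Direct integration gives
$$k\Big(\int_0^{\ln(2k)}q(\tau)\,d\tau-1\Big)=\ln(2k)-2+\frac1k-\frac{m^2}{2k^2}(2k)^{-1/m}.$$
For $k=3$, this exceeds $0.03$. For $k\ge4$, it is at least $\ln(2k)-\frac52+\frac2k-\frac1{2k^2}$, which is increasing in $k$ and exceeds $0.04$ at $k=4$.

Next, $\tau_k\to\infty$, because $\int_0^\tau q\to1-\mathrm e^{-\tau}<1$ for each fixed $\tau$. The limit now follows from $\kappa_k=\tau_k\ln\lambda+\lambda^{-1}\int_0^{\lambda\tau_k}L(\mathrm e^{-v})\,dv$ and $\int_0^\infty L(\mathrm e^{-v})\,dv=\pi^2/6$. ■

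**Residual Random Greedy** Algorithm 1 is the algorithm of Buchbinder et al. (2014), as adapted by Matsuoka and Ohsaka (2021).

**Algorithm 1** Residual Random Greedy

1. Set $S\leftarrow\mathbf 0$.
2. While $S$ is not a maximal feasible labeling:
   - Find $N$ maximizing $f^\Sigma(N\mid S)$ such that $S\sqcup N$ is a maximal feasible labeling.
   - Add a uniformly random pair of $N$ to $S$.
3. Return $S$.

## 4. Query Lower Bounds

### 4.1. On Common Framework

Each of our examples has a visible part $G$, a planted part $P$ that is large at the optimum, and a function $D\ge0$ that measures how atypical a labeling is. We suppress $P$ where both $|P|$ and $D$ are small. There, the marginal gains of $G$ must pay for the future gains of $P$.

Let $\delta,\theta>0$, and let $\omega$ be a positive weight on pairs, extended additively to labelings. Define
$$Z=\theta\min\{1,(2-D/\delta)_+\},\qquad h=\operatorname{sgn}(P)\,(|P|-Z)_+,\qquad f=G+h+5\omega.\tag{2}$$
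We call $x$ *masked* if $D(x)\le\delta$ and $|P(x)|\le\theta$. Then $h=0$ at masked labelings, and $h\ge P-\theta$ everywhere.

**Lemma 3** *Let $\gamma\le1/2$ and $1\le M\le1/\gamma$. Suppose that $\mathbf 0$ is masked and that the following hold for all $x,y,p$.*

1. *$G$ is nonnegative and monotone, and $G(y\mid x)\le M\,G^\Sigma(y\mid x)$.*
2. *$P(p\mid x)\ge-\omega(p)$ and $P^\Sigma(y\mid x)+\omega(y)\ge\gamma P(y\mid x)$.*
3. *$|P(p\mid x)|\le\theta$ and $|D(p\mid x)|\le\delta\min\{1,\omega(p)/\theta\}$.*
4. *If $D(x)\le3\delta$ and $|P(x)|\le2\theta$, then $(1-\gamma M)\,G^\Sigma(y\mid x)\ge\gamma P(y\mid x)$.*

*Then $f$ is nonnegative, monotone, and $\gamma$-weakly $k$-submodular.*

**Proof** Condition 3 gives $|Z(p\mid x)|\le\omega(p)$. The expression defining $h$ is nondecreasing in $P$ and 1-Lipschitz in each of $P$ and $Z$. Hence
$$h(p\mid x)\ge-2\omega(p),\qquad h(y\mid x)\le P(y\mid x)_++\omega(y).$$
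Thus $f$ is monotone, and $f(\mathbf 0)=G(\mathbf 0)\ge0$. We claim that
$$(1-\gamma M)G^\Sigma(y\mid x)+h^\Sigma(y\mid x)\ge\gamma P(y\mid x)_+-2\omega(y).$$
This is immediate when condition 4 applies. If $D(x)>3\delta$, then $Z$ vanishes at $x$ and at every $x\sqcup p$. If $|P(x)|>2\theta$, then $P(x\sqcup p)$ has the sign of $P(x)$ and absolute value greater than $\theta$. In both cases $h(p\mid x)\ge P(p\mid x)-\omega(p)$, and the two parts of condition 2 give the claim.

By the claim, condition 1, and $3\ge6\gamma$,
$$f^\Sigma(y\mid x)\ge\gamma G(y\mid x)+\gamma P(y\mid x)_++3\omega(y)\ge\gamma f(y\mid x).\qquad■$$

**Lemma 4** *Let $P$ and $D$ depend on a random feasible labeling $o$, while $G\ge0$ and $\omega$ do not. Suppose that every fixed $x$ is masked with probability $1-\mathrm e^{-\Omega(n)}$, uniformly in $x$. Suppose also that $P(o)-\theta\ge v>0$, and that $G+5\omega\le u$ on feasible labelings. Then, for any fixed $\varepsilon>0$, no algorithm with $2^{o(n)}$ queries has ratio $u/v+\varepsilon$ on all the resulting functions $f$.*

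**Proof** Fix the random bits of the algorithm and run it on $G+5\omega$. This determines its queries and its output independently of $o$. By the union bound, all these labelings are masked with probability tending to 1. In that event the run on $f$ is identical, and its output has value at most $u$, while $f(o)\ge v$. Averaging over $o$ and the random bits proves the lemma. ■

To verify masking, we use the inequality of Maurey (1979). If a function of a uniformly random permutation of $[n]$ changes by $O(1/n)$ under each transposition, then it deviates from its mean by a given positive constant with probability $\mathrm e^{-\Omega(n)}$.

In every construction, we choose positive constants $\eta,\beta,\delta,\theta$ in this order. Each is sufficiently small in terms of $\gamma$, the earlier constants, and $k$ when $k$ is fixed. In particular, $\beta$ is rational and $\beta^\gamma\le\eta$. We then let $n\to\infty$. We will always have $\omega(p)\ge\eta/n$, $|D(p\mid x)|\le4/(\beta n)$, and $|P(p\mid x)|=O(1/n)$. Condition 3 therefore holds automatically.

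### 4.2. Fixed Number of Labels

**Theorem 1** *Fix $k\ge2$, $\gamma\in(0,1/2]$, and $\varepsilon>0$. No algorithm for Problem 1 with $2^{o(n)}$ queries has approximation ratio $\kappa_k\gamma^2/(1-\gamma)^2+\varepsilon$.*

The next lemma supplies the marginal gains of $G$. Let $T=1-q(\tau_k)$, so that $0<T<1/\lambda$. Let $c=\phi(1-T)\ge1$, and define
$$\alpha_0(t)=\frac{\ln(1/t)-c(1-t)}{1-\lambda t}\quad(0<t<T),\qquad\alpha_0(t)=0\quad(t\ge T).$$

**Lemma 5** *The function $\alpha_0$ is nonnegative and nonincreasing, and $c+\int_0^1\alpha_0=\kappa_k$. For $0<t\le1$ and $0\le v\le1-t$,*
$$L(v)\le\alpha_0(t)(v-t/m)_++cv.\tag{3}$$

**Proof** The numerator $E(t)=\ln(1/t)-c(1-t)$ is strictly convex and vanishes at $T$ and at $1$. Hence $E(t)/(T-t)$ is positive and nonincreasing on $(0,T)$. So is $(T-t)/(1-\lambda t)$, and their product is $\alpha_0$.

The substitution $t=1-q(\tau)$ has $dt=(1-\lambda t)\,d\tau$. It gives $\int_0^T\alpha_0=\int_0^{\tau_k}(L(q)-cq)\,d\tau=\kappa_k-c$.

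If $v\le1-T$, then $L(v)\le cv$. Otherwise $t<T$, and the convex function $v\mapsto L(v)-cv-\alpha_0(t)(v-t/m)$ vanishes at $v=1-t$. It is nonpositive at $v=1-T$ because $t/m<1/k<1-T$. This proves (3). ■

**Proof of Theorem 1** Let $B_k=\beta n$ and $B_i=(1-\beta)n/m$ for $i\in[m]$, where $n$ makes these numbers integers. Choose $o$ uniformly among the labelings that use each label $i$ exactly $B_i$ times. Let $R=\{e\mid o(e)=k\}$. We use two visible statistics,
$$t(x)=\frac{|\{e\mid x(e)\in[m]\}|}n,\qquad s(x)=\frac{|\{e\mid x(e)=k\}|}{\beta n},$$
and three hidden ones,
$$a(x)=\frac{|\{e\mid x(e)=o(e)\in[m]\}|}n,\qquad d(x)=\frac{|\{e\in R\mid x(e)\in[m]\}|}{\beta n},$$
$$r(x)=\frac{|\{e\in R\mid x(e)=k\}|}{\beta n}-\beta s(x).$$
They satisfy $0\le a\le1-\beta$ and $-1\le r\le(1-\beta)(1-d)$. Define the smoothed minimum
$$\mu(a,r)=\min\{a,r\}-\frac{(\theta-|a-r|)_+^2}{4\theta}.$$
It is concave and has a Lipschitz gradient. Its partial derivatives are nonnegative and sum to 1.

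Let $\alpha(t)=\alpha_0(\max\{t,\beta\})$. Since $\beta$ is small, $\alpha\ge1$ on $[0,\beta]$. Inequality (3) holds with $\alpha$ in place of $\alpha_0$ whenever $t\in[0,1]$ and $0\le v\le\min\{1-t,1-\beta\}$. We apply (2) with
$$P=g(\mu(a,r)),\qquad D=\max\big\{|r|,\ |a-(1-\beta)t/m|,\ |d-t|\big\},$$
$$G(x)=\frac{\gamma^2}{(1-\gamma)^2}\Big(\frac1n\sum_{0\le j<nt(x)}\alpha(j/n)+c\,s(x)\Big).$$
The weight $\omega$ is $\eta/n$ for labels in $[m]$ and $\eta/(\beta n)$ for label $k$. Condition 1 holds with $M=1$ because $\alpha$ is nonincreasing.

Fix $x$ and $y$, and let $v_0$ and $v_1$ be the values of $\mu(a,r)$ at $x$ and at $x\sqcup y$.

*Condition 2.* Only a pair $(e,k)$ with $e\notin R$ can decrease $P$. It decreases $r$ by $1/n$, and hence decreases $P$ by at most $\gamma\beta^{\gamma-1}/n\le\omega(p)$.

Each pair changes $(a,r)$ by a fixed vector of length $O(1/n)$. The gradient of $g\circ\mu$ is Lipschitz on $[0,1-\beta]\times[-1,1-\beta]$. Together with the concavity of $\mu$, this gives
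$$P^\Sigma(y\mid x)\ge g'(v_0)(v_1-v_0)-O(|y|/n^2).$$
For large $n$, the error is at most $\omega(y)$. If $v_1\ge v_0$, we conclude by (1). Otherwise, $P(y\mid x)<0\le P^\Sigma(y\mid x)+\omega(y)$.

*Condition 4.* Suppose that $D(x)\le3\delta$ and $|P(x)|\le2\theta$. Since $\theta$ is small, we have $|v_0|\le\delta/4$ and $\theta\le\delta/4$. Write $t=t(x)$ and $\Lambda=\alpha(t)\,t(y)+c\,s(y)$. Then $G^\Sigma(y\mid x)=\gamma^2\Lambda/(1-\gamma)^2$, so it suffices to show that
$$P(y\mid x)\le\frac{\gamma\Lambda}{1-\gamma}.\tag{4}$$

First suppose that $v_1\ge\gamma$, and let $v=v_1-3\delta\ge\gamma/2$. Since $\mu(a,r)\le\min\{a,r\}$, we have
$$v_1\le(1-\beta)(1-d(x)),\qquad v_1\le a(x)+t(y),\qquad v_1\le r(x)+s(y).$$
As $D(x)\le3\delta$, these imply $v\le\min\{1-t,1-\beta\}$, $(v-t/m)_+\le t(y)$, and $v\le s(y)$. Hence $\Lambda\ge L(v)\ge\gamma/2$ by (3). Using $g'\le1/\beta$ and the smallness of $\delta$ and $\theta$, we obtain
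$$P(y\mid x)\le g(v)+3\delta/\beta+2\theta\le\gamma\Lambda+\gamma^3/2\le\gamma(1+\gamma)\Lambda.$$
This implies (4).

Now suppose that $v_1<\gamma$. Since $g'(\gamma)\le\gamma/(1-\gamma)$, it suffices to show that $v_1-v_0\le\Lambda$.

- If $a(x)\ge\delta$, then $\min\{a(x),r(x)\}\le v_0+\theta/4\le\delta/2$ forces $r(x)\le a(x)-\theta$. Thus $v_0=r(x)$, and $v_1-v_0\le s(y)\le\Lambda$.
- If $a(x)<\delta$, then $t\le4m\delta/(1-\beta)\le\beta$. Thus $\alpha(t)\ge1$, and $v_1-v_0\le t(y)+s(y)\le\Lambda$.

*The gap.* For fixed $x$, the three expressions inside the absolute values in $D(x)$ have mean zero. Hence $D(x)\le\theta/2$ with probability $1-\mathrm e^{-\Omega(n)}$. In this event $|\mu(a,r)|\le\theta$, so $x$ is masked. In particular, $\mathbf 0$ is always masked, and Lemma 3 applies.

Feasible labelings have $s\le1$. By Lemma 5, they satisfy
$$G+5\omega\le\frac{\kappa_k\gamma^2}{(1-\gamma)^2}+10\eta+O(1/n).$$
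On the other hand, $a(o)=r(o)=1-\beta$, so $P(o)\ge1-(2\beta)^\gamma\ge1-2\eta$. Lemma 4 completes the proof. ■

### 4.3. Unit Budgets

With unit budgets, a wrong pair blocks one optimal pair through its element and another through its label. This lowers the constant.

**Theorem 2** *Fix $\gamma\in(0,1/256]$. For Problem 1 with $k=n$ and $B_1=\dots=B_k=1$, every algorithm with $2^{o(n)}$ queries has ratio at most $\big(2\ln2+O(\sqrt\gamma\ln(1/\gamma))\big)\gamma^2$.*

The following setup is used again in Section 6.1. Let $M=\gamma^{-1/2}\ge16$ and $K=\gamma^2/(1-\sqrt\gamma)$. For a bijection $o\colon V\to[n]$, let
$$a(x)=|x\cap o|/n,\qquad P=g((1-\beta)a).$$
Condition 2 follows from (1) and the convexity of $g$. Also, $P(o)\ge1-\eta$.

Let $\zeta(t)$ be either $(1-t)^2$ or $1-t$, and define
$$\alpha(t)=\begin{cases}2\phi(1-\max\{t,\beta\}/2)&(t<4/M),\\ \phi(\zeta(\min\{t,1\})+3\delta)&(t\ge4/M).\end{cases}$$
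This function is bounded, nonincreasing, and at least 1. For small $\delta$,
$$\int_0^1\alpha(t)\,dt\le\int_0^1\phi(\zeta(t))\,dt+O(\sqrt\gamma\ln(1/\gamma)).\tag{5}$$

**Lemma 6** *Let $|P(x)|\le2\theta$ and $t\in[0,1]$. Suppose that $a(y)=u+b\le1-t/2$, where $0\le u\le\zeta(t)+3\delta$ and $0\le b\le t$. Then $P(y\mid x)\le\gamma\,(\alpha(t)u+Mb/2)$.*

**Proof** Since $\theta$ is small, $a(x)\le\beta/2$. By (1), $P(y\mid x)\le\gamma L(v)$ for $v=(1-\beta/2)(u+b)$. There are three cases.

- If $t\ge4/M$, then $L(v)\le L(u)+b/(1-u-b)\le\alpha(t)u+Mb/2$.
- If $t<4/M$ and $b\le u$, then $v\le2u$ and $v\le1-\max\{t,\beta\}/2$. Thus $L(v)\le\alpha(t)u$.
- If $t<4/M$ and $b>u$, then $v\le2b\le1/2$. Thus $L(v)\le4b\le Mb/2$. ■

**Proof of Theorem 2** Choose $o$ uniformly at random, and take $\zeta(t)=(1-t)^2$ and $\omega(p)=\eta/n$. Let $\ell(x)$ be the number of labels used by $x$, and let $t=\ell(x)/n$. Let $z(x)$ be the fraction of pairs of $o$ whose element and label are both unused by $x$. Define
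$$G(x)=\frac Kn\Big(\sum_{0\le j<\ell(x)}\alpha(j/n)+\frac M2\,(|x|-\ell(x))\Big),\qquad D(x)=\big(z(x)-(1-t)^2\big)_+.$$

In units of $K/n$, the marginal gain of a pair under $G$ is $\alpha(t)\ge1$ if its label is unused, and $M/2$ otherwise. As $x$ grows, a marginal gain thus increases by a factor of at most $M$. This gives condition 1.

For condition 4, let $un$ and $bn$ count the pairs of $y\cap o$ whose labels are unused and used by $x$, respectively. Then $u\le z(x)\le\zeta(t)+3\delta$, $b\le t$, and $u+b\le1-t$. Since $G^\Sigma(y\mid x)\ge K(\alpha(t)u+Mb/2)$, Lemma 6 gives the condition.

The labeling $\mathbf 0$ is masked. For fixed $x$, we have $\mathbb Ea(x)\le1/n$ and $\mathbb Ez(x)=(1-|x|/n)(1-t)\le(1-t)^2$. Hence $x$ is masked with probability $1-\mathrm e^{-\Omega(n)}$.

A feasible $x$ has $|x|=\ell(x)$, so $G(x)+5\omega(x)\le K\int_0^1\alpha+5\eta+O(1/n)$. The theorem follows from Lemma 4, (5), and
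$$\int_0^1\phi((1-t)^2)\,dt=\sum_{j\ge1}\frac1{j(2j-1)}=2\ln2.\qquad■$$

## 5. A Matching Algorithm for a Fixed Number of Labels

**Theorem 3** *Fix $k\ge2$, $\gamma\in(0,1]$, and $\varepsilon>0$. Problem 1 has a randomized polynomial-time algorithm with approximation ratio*
$$\frac\gamma{1+\gamma\tau_k}\int_0^{\tau_k}g(q(\tau))\,d\tau-\varepsilon.$$

As $\gamma\to0$, the function $g/\gamma$ increases to $L$. With $\varepsilon=\gamma^3$, the ratio is therefore $(\kappa_k-o(1))\gamma^2$, which matches Theorem 1. The exponent of the running time depends on $k$ and $\varepsilon$, and we count operations on real numbers at unit cost.

### 5.1. Fractional Trajectories

Let $\mathcal P$ be the polytope of nonnegative vectors $z$, indexed by pairs, with $\sum_iz_{e,i}\le1$ and $\sum_ez_{e,i}\le B_i$. For $\sigma\in\mathcal P$, the random labeling $X\sim\sigma$ gives each $e$ the label $i$ with probability $\sigma_{e,i}$, independently over elements. Let $F(\sigma)=\mathbb Ef(X)$. Then $\partial_{e,i}F(\sigma)=\mathbb Ef((e,i)\mid X^{-e})$, where $X^{-e}$ is $X$ with $e$ unassigned.

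For $u\in[0,1]$, let $\psi(u,\cdot)$ solve
$$\partial_\tau\psi=u\,(q(\tau)-\psi)_+,\qquad\psi(u,0)=0.$$
Each $z\in\mathcal P$ defines a trajectory $\sigma_p(z,\tau)=\psi(z_p,\tau)$. Thus a coordinate slows down as it approaches $q(\tau)$. Since $\sigma(z,\tau)\le z\int_0^\tau q$, the trajectory stays in $\mathcal P$ for $\tau\le\tau_k$.

The next lemma says that competing labels always leave room for probability $q(\tau)$.

**Lemma 7** *For $z\in\mathcal P$, $\tau\le\tau_k$, and every pair $(e,i)$, we have $\sum_{j\ne i}\sigma_{e,j}(z,\tau)\le1-q(\tau)$.*

**Proof** Write $\xi=u-1/m$. It suffices to prove
$$\psi(u,\tau)\le\frac{1-q(\tau)}m+\xi\,(\mathrm e^{-\tau/m}-\mathrm e^{-\lambda\tau}),\tag{6}$$
since the values of $\xi$ for the $m$ labels $j\ne i$ have nonpositive sum.

Until $\psi$ reaches $q$, its equation is linear and gives
$$\psi(u,\tau)-\frac{1-q(\tau)}m=\xi\int_0^\tau\mathrm e^{-u(\tau-v)}\mathrm e^{-\lambda v}\,dv.$$
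For either sign of $\xi$, replacing $u$ by $1/m$ in the exponent does not decrease the right side. This proves (6) in that period.

The same formula gives $q-\psi=(\mathrm e^{-\lambda\tau}-\xi\mathrm e^{-u\tau})/(1-\xi)$. Hence $\psi$ reaches $q$ only if $\xi>0$, which requires $m\ge2$. It does so at the time $\tau^*\ge1$ with $\xi=\mathrm e^{-(1-\xi)\tau^*}$, and it equals $q(\tau^*)$ afterwards.

Let $\tau=\tau^*+\Delta\le\tau_k$ with $\Delta\ge0$. After subtracting $1/k$ and multiplying by $\mathrm e^{\tau/m+\tau^*}$, inequality (6) becomes
$$\frac mk\mathrm e^{\Delta/m}+\Big(\xi+\frac1k\Big)\mathrm e^{-\Delta}\le\mathrm e^{\xi\tau^*}.$$
The right side is at least $1+\xi$. It therefore suffices to show that
$$m(\mathrm e^{\Delta/m}-1)-(1-\mathrm e^{-\Delta})\le k\xi(1-\mathrm e^{-\Delta}).\tag{7}$$
Put $w=\mathrm e^{\Delta/2}\ge1$. By Lemma 2, $\xi\ge\mathrm e^{-\tau^*}\ge\mathrm e^\Delta/(2k)$, so the right side of (7) is at least $(w^2-1)/2$. Since $m\ge2$, its left side is at most
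$$2w-3+w^{-2}=\frac{(w-1)^2(2w+1)}{w^2}\le(w^2-1)\frac{2(w-1)}{w^2}\le\frac{w^2-1}2.\qquad■$$

**Lemma 8** *Let $o$ be optimal, $z\in\mathcal P$, $\tau\le\tau_k$, and $\sigma=\sigma(z,\tau)$. Then, with $g(1)=1$,*
$$\sum_{p\in o}(q(\tau)-\sigma_p)_+\,\partial_pF(\sigma)\ge\gamma\big(g(q(\tau))\,\mathrm{OPT}-F(\sigma)\big).$$

**Proof** Draw $X\sim\sigma$. For each $p=(e,i)\in o$ with $e$ unassigned in $X$, put $p$ into $Y$ independently with probability $(q(\tau)-\sigma_p)_+/(1-\sum_j\sigma_{e,j})$. By Lemma 7, this number is at most 1.

The left side of the claim equals $\mathbb Ef^\Sigma(Y\mid X)$, which is at least $\gamma(\mathbb Ef(X\sqcup Y)-F(\sigma))$. Each pair of $o$ belongs to $X\sqcup Y$ independently with probability at least $q(\tau)$. Monotonicity and Lemma 1 finish the proof. ■

### 5.2. Choosing and Rounding a Trajectory

**Proof of Theorem 3** Let $\eta>0$ be a small constant. We first make two reductions, trying every guess and returning the best result.

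1. Guess the pairs of an optimum whose labels have $B_i<k/\eta^3$. There are $n^{O(k^2/\eta^3)}$ choices. Fix these pairs in the argument of $f$, delete their elements, and set those budgets to zero. This preserves Definition 1 and $\mathrm{OPT}$.
2. Guess $U\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and replace $f$ by $\min\{f,U\}$. If $v$ is the best value of a feasible labeling with at most one pair, then $v\le\mathrm{OPT}\le(1+n/\gamma)v$. We may assume that $v>0$, and logarithmically many guesses suffice.

The truncation preserves Definition 1. Indeed, if $f(x\sqcup p)\ge U$ for some $p\in y$, then the truncated gain of $p$ alone equals that of $y$. Otherwise, the gains of the single pairs are unchanged.

Choose $\tau_0<\tau_k$ with $\int_0^{\tau_0}q=1-\eta$. Let $J=\lceil8n^2k\tau_k^2/\eta^2\rceil$, $C=\sqrt{nk}\,\tau_kU$, and $\nu=\sqrt{2n}/(C\sqrt J)$. We run Algorithm 2.

**Algorithm 2** Gradient Ascent over Trajectories

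1. Set $z^{(1)}\leftarrow0$.
2. For $j=1,\dots,J$:
   - Draw $\tau$ uniformly from $[0,\tau_0]$, set $\sigma\leftarrow\sigma(z^{(j)},\tau)$, and draw $X\sim\sigma$.
   - For every pair, set $w^{(j)}_{e,i}\leftarrow\tau_0\,(q(\tau)-\sigma_{e,i})_+\,f((e,i)\mid X^{-e})$.
   - Let $z^{(j+1)}$ be the Euclidean projection of $z^{(j)}+\nu w^{(j)}$ onto $\mathcal P$.
3. Draw $j\in[J]$ uniformly and $X\sim\sigma(z^{(j)},\tau_0)$. Return $X$ if it is feasible, and $\mathbf 0$ otherwise.

Let $H(z)=F(\sigma(z,\tau_0))$. Given $z^{(j)}=z$, the expectation of $w^{(j)}$ is the vector
$$W_p(z)=\int_0^{\tau_0}(q(\tau)-\sigma_p(z,\tau))_+\,\partial_pF(\sigma(z,\tau))\,d\tau.$$
The chain rule gives $\langle z,W(z)\rangle=H(z)-f(\mathbf 0)\le H(z)$. Since $F$ is nondecreasing along the trajectory, Lemma 8 gives
$$\langle\mathbf 1_o,W(z)\rangle\ge\gamma\,\mathrm{OPT}\int_0^{\tau_0}g(q)\,d\tau-\gamma\tau_0H(z).$$

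We now use the regret bound of online gradient ascent (Zinkevich, 2003). On a convex set of diameter at most $\sqrt{2n}$, for any vectors $w^{(j)}$ of norm at most $C$, the step size $\nu$ ensures
$$\frac1J\sum_{j=1}^J\langle\mathbf 1_o-z^{(j)},w^{(j)}\rangle\le C\sqrt{2n/J}\le\eta\,\mathrm{OPT}.$$
Taking expectations, the average $\bar H=\frac1J\sum_j\mathbb EH(z^{(j)})$ satisfies
$$(1+\gamma\tau_0)\bar H\ge\Big(\gamma\int_0^{\tau_0}g(q)\,d\tau-\eta\Big)\mathrm{OPT}.$$

In the final sample, given $z^{(j)}$, the number of elements with label $i$ has mean at most $(1-\eta)B_i$ and variance at most $B_i$. Zero budgets are never violated. By Chebyshev's inequality, each other budget is violated with probability at most $1/(\eta^2B_i)\le\eta/k$. The expected output value is thus at least $\bar H-\eta U$. Since $\tau_0\to\tau_k$ as $\eta\to0$, the theorem follows. ■

## 6. Residual Random Greedy

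The analysis in Section 5.3 of Matsuoka and Ohsaka (2021) deletes one optimal pair per step, namely a pair with the selected label. However, the optimal pair on the selected element must also be deleted, and it may have another label. We show that this affects the ratio itself.

### 6.1. A Counterexample

**Theorem 4** *For every $\gamma\in(0,1/256]$, there is an instance of Problem 1 with $k=n$ and unit budgets on which every run of Algorithm 1 returns a value of at most*
$$\big(\pi^2/12+O(\sqrt\gamma\ln(1/\gamma))\big)\gamma^2\,\mathrm{OPT}.$$
*For all sufficiently small $\gamma$, this is less than $(1+1/\gamma)^{-2}\,\mathrm{OPT}$.*

**Proof** Use the setup of Section 4.3 with $V=[n]$ for even $n$, $o=\{(e,e)\mid e\in V\}$, $\zeta(t)=1-t$, and $D=0$. Split $V$ into blocks $\{e,\bar e\}$, and call each pair $(e,\bar e)$ a *decoy*. Let $\omega$ be $2\eta/n$ on decoys and $\eta/n$ on all other pairs.

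Let $\ell(x)$ count the blocks in which $x$ has a decoy. Let $\ell'(x)$ count the blocks in which $x$ has both a decoy and a pair of $o$. Define
$$G(x)=\frac Kn\Big(\sum_{0\le j<\ell(x)+|x\cap o|}\alpha(2j/n-\beta)+\frac M2\,\ell'(x)\Big).$$

In units of $K/n$, a pair of $o$ or the first decoy of a block gains the current value of $\alpha$, possibly plus $M/2$. Every other pair gains zero, both now and at all larger labelings. Since $\alpha\ge1$ is nonincreasing, condition 1 holds.

For condition 4, put $t=2\ell(x)/n$. Since $a(x)\le\beta/2$, the current value of $\alpha$ is at least $\alpha(t)$. Let $un$ and $bn$ count the pairs of $y\cap o$ in blocks without and with a decoy of $x$, respectively. Then $u\le1-t$, $b\le t/2$, and $G^\Sigma(y\mid x)\ge K(\alpha(t)u+Mb/2)$. Lemma 6 gives the condition. As $\mathbf 0$ is masked, Lemma 3 applies.

Suppose that the current solution $S$ consists of decoys. Then $S$ and every $S\sqcup p$ are masked, so the algorithm sees the marginal gains of $G+5\omega$. The remaining decoys complete $S$ to a maximal feasible labeling. Moreover, at each unassigned element $e$, the decoy has strictly the largest gain among the feasible pairs:

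- If the block is untouched, the decoy ties with $(e,e)$ under $G$ and wins under $\omega$.
- If $(\bar e,e)\in S$, then $(e,e)$ is infeasible, and the decoy again wins under $\omega$.

Hence $N$ is always the set of remaining decoys, and the output is the set of all decoys. Its value is at most
$$\frac K2\Big(\int_0^1\alpha+\beta\alpha(0)\Big)+10\eta+O(1/n).$$
Here $\beta\alpha(0)=O(\beta\ln(1/\beta))$, while $\mathrm{OPT}\ge1-\eta-\theta$. We conclude by (5) and $\int_0^1\phi=\pi^2/6$. ■

### 6.2. A Corrected Guarantee

When two optimal pairs are deleted together, the survivors need not form a uniformly random subset, so Lemma 1 does not apply directly. We compare them with a sparser independent sample.

**Theorem 5** *For Problem 1 with arbitrary $k$ and $\gamma\in(0,1]$, Algorithm 1 has ratio at least $\gamma^2/10$. As $\gamma\to0$, its ratio is at least $(1/2-o(1))\gamma^2$. With a matroid constraint instead, its ratio is at least $(\pi^2/6-o(1))\gamma^2$.*

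The matroid bound is a sharper evaluation of the argument of Chen et al. (2018) and Matsuoka and Ohsaka (2021). We include it for the comparison with Theorem 2.

**Proof** Run the algorithm in continuous time, selecting each pair of the current $N$ at rate 1. This does not change the output distribution. Let $H$ be the expected output value.

We maintain a subset $A$ of an optimum $o$, initially $A=o$, such that $A$ and $S$ are support-disjoint and $S\sqcup A$ is feasible. Since $N$ exhausts all budgets, there is a label-preserving injection $\iota\colon A\to N$. When $p$ is selected, we delete $\iota^{-1}(p)$ and the pair of $A$ on the element of $p$, whenever these exist. This preserves the invariant. Each step deletes at most two pairs, and each pair is deleted at rate at most 2.

For $0<\rho<1$, let $\Phi(A,\rho)=\mathbb Ef(A[\rho])$. Let $\Phi_p\ge0$ be its derivative with respect to the sampling probability of $p$, so that $\partial_\rho\Phi=\sum_{p\in A}\Phi_p$. Put
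$$\chi(\rho)=\frac{\rho(2-\rho)}{2(1-\rho)}\ge\rho.$$
Deleting one pair $p$ lowers $\Phi$ by $\rho\Phi_p\le\chi\Phi_p$. We claim that deleting two pairs $p,p'$ lowers it by at most $\chi\,(\Phi_p+\Phi_{p'})$.

To see this, condition on the sample $x$ of the other pairs. Let
$$u=f(p\mid x)+f(p'\mid x),\qquad v=2f(\{p,p'\}\mid x)-u.$$
Both are nonnegative by monotonicity. The loss is $\rho(1-\rho/2)u+\rho^2v/2$, and the sum of the two derivatives is $(1-\rho)u+\rho v$. Comparing coefficients proves the claim.

Deletions therefore lower $\Phi$ at an expected rate of at most $2\chi\,\partial_\rho\Phi$. Consequently, $\mathbb E\Phi(A_\tau,\rho(\tau))$ is nondecreasing when $\rho'=2\chi(\rho)$, that is, when $\rho(2-\rho)$ is proportional to $\mathrm e^{2\tau}$. By Lemma 1 at time zero, for all $\tau\ge0$ and $0<\rho<1$,
$$\mathbb E\Phi(A_\tau,\rho)\ge\Big(1-\big(1-\rho(2-\rho)\mathrm e^{-2\tau}\big)^{\gamma/2}\Big)\mathrm{OPT}\ge\frac\gamma2\,\rho(2-\rho)\,\mathrm e^{-2\tau}\,\mathrm{OPT}.$$

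Since $A$ extends to a candidate for $N$, we have
$$\frac d{d\tau}\mathbb Ef(S_\tau)\ge\mathbb Ef^\Sigma(A_\tau\mid S_\tau)=\frac1\rho\,\mathbb Ef^\Sigma(A_\tau[\rho]\mid S_\tau)\ge\frac\gamma\rho\big(\mathbb E\Phi(A_\tau,\rho)-H\big).\tag{8}$$
Integrating up to any $\tau_0$ gives
$$\Big(1+\frac{\gamma\tau_0}\rho\Big)H\ge\frac{\gamma^2}4(2-\rho)(1-\mathrm e^{-2\tau_0})\,\mathrm{OPT}.$$
Taking $\tau_0=1$ and $\rho\to1$ yields $\gamma^2/10$. Taking $\rho=\gamma^{1/3}$ and $\tau_0=\gamma^{-1/3}$ yields $(1/2-o(1))\gamma^2$.

For a matroid, we use the exchange theorem of Brualdi (1969). For bases $I$ and $I'$, there is a bijection $\pi\colon I\to I'$ fixing $I\cap I'$ such that $I'-\pi(e)+e$ is a base for every $e\in I$. Choose $o$ whose support is a base, and apply the theorem to the supports of $N$ and $A$ in the matroid contracted by the support of $S$.

Pairs are now deleted singly, each at rate 1. The same argument with $\rho'=\rho$ gives $\mathbb Ef(A_\tau)\ge g(\mathrm e^{-\tau})\,\mathrm{OPT}$. By (8) with $\rho=1$,
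$$(1+\gamma\tau_0)H\ge\gamma\,\mathrm{OPT}\int_0^{\tau_0}g(\mathrm e^{-\tau})\,d\tau.$$
Divide by $\gamma^2$, let $\gamma\to0$, and then let $\tau_0\to\infty$. The resulting constant is $\int_0^\infty L(\mathrm e^{-\tau})\,d\tau=\pi^2/6$. ■

## 7. Concluding Remarks

For monotone $\gamma$-weakly $k$-submodular maximization with the individual size constraint, we showed three things as $\gamma\to0$: (i) the optimal ratio for fixed $k\ge2$ is $(\kappa_k+o(1))\gamma^2$; (ii) for unrestricted $k$, the problem is strictly harder than its matroid counterpart; and (iii) for unrestricted $k$, the leading constant of residual random greedy lies between $1/2$ and $\pi^2/12$.

We have not determined the optimal constant for unrestricted $k$, which lies between $1/2$ and $2\ln2$. In particular, we leave open whether another algorithm attains $(1+1/\gamma)^{-2}$ in that case. Our bounds for fixed $k$ match only in the limit $\gamma\to0$.
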